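# An Iterated-Induction Normal Form for Total Definitions on Coded Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** ID-logic uses the well-founded semantics to formalise iterated induction. Every iterated inductive definition is known to be total, that is, to have a two-valued well-founded model. We prove the converse, up to auxiliary predicates, on all structures that code pairs and finite sets. From any definition $\Delta$ we compute two positive definitions that use two auxiliary predicates. In every coded structure, their union is an iterated inductive definition exactly when $\Delta$ is total, and it then defines the same relations. The order of iteration is implicit in the dependencies of the rules and is not supplied in advance.

Over the natural numbers, it follows that total definitions and iterated definitions both define exactly the sets in $L_\sigma$, where $\sigma$ is the least $\Sigma^1_1$-reflecting ordinal. There, iterated definitions that have a least dependency relation define strictly less: exactly the sets given by classical iterated inductive definitions along recursive well-orders. Definitions that are total under the ultimate well-founded semantics define strictly more.

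## 1. Introduction

Inductive definitions are studied in proof theory, recursion theory, database theory and knowledge representation. These fields agree on the meaning of a monotone definition. For non-monotone definitions, Denecker [1998] and Denecker, Bruynooghe and Marek [2001] advanced the thesis that the well-founded semantics [Van Gelder et al. 1991] is the mathematical form of *iterated induction*. This is the construction of a set by a transfinite sequence of monotone inductions, each of which may use the earlier ones negatively. Denecker and Ternovska [2005] built ID-logic on this thesis.

One half of the thesis is well understood. An iterated inductive definition is *total*: its well-founded model is two-valued. Moreover, that model is the intended set. This paper concerns the other half. Is everything that a total definition defines obtainable by iterated induction?

A familiar example shows the difficulty. The winning positions of a game are defined by

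$$\{\ \mathit{Win}(x)\leftarrow \exists y\,(\mathit{Move}(x,y)\land\neg \mathit{Win}(y))\ \}.$$

If the moves are $a\to b$, $b\to a$ and $b\to c$, the definition is total: $c$ is lost, so $b$ is won, so $a$ is lost. Yet $\mathit{Win}(a)$ and $\mathit{Win}(b)$ depend negatively on each other. The semantics discards a dependency as soon as a computed value makes it irrelevant, whereas an iterated induction must respect all dependencies. In an infinite structure, such discarding can go on through transfinitely many stages.

The paper makes the following contributions.

- We prove a normal form theorem for structures that code pairs and finite sets (Theorem 5.1). There, every total definition is equivalent, up to two auxiliary predicates, to an iterated inductive definition. The translation does not depend on the structure.
- We determine the strength of iterated induction over the natural numbers (Theorem 6.3). It defines exactly the sets in $L_\sigma$, where $\sigma$ is the least $\Sigma^1_1$-reflecting ordinal, and this remains so under a more liberal, two-valued notion of dependency. In particular, it subsumes inflationary induction over arithmetical formulas.
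- We show that, over the natural numbers, the correspondence fails under a natural change on either side. Iterated definitions with a least dependency relation give only the classical hierarchy along recursive well-orders (Theorem 6.5). The ultimate well-founded semantics goes beyond iterated induction (Corollary 7.2).

The first of these is the main result. The normal form splits into two *positive* definitions that satisfy the hypothesis of the modularity theorem of Denecker and Ternovska. Thus, on coded structures and up to auxiliary predicates, one application of that theorem to positive modules produces every total definition.

The paper is organised as follows. Section 2 discusses earlier work and previews the construction, and Section 3 fixes notation. Section 4 represents definitions by game graphs. Section 5 proves the normal form theorem. Sections 6 and 7 treat the natural numbers and the ultimate semantics.

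## 2. Forms of Iterated Induction

### 2.1 Explicit Level Mappings

The proof-theoretic systems of iterated inductive definitions (IID) begin with a well-order and perform one positive induction at each of its points [Feferman 1970; Buchholz et al. 1981]. The formula defining a level has access only to that level and the earlier ones.

### 2.2 Implicit Level Mappings

Denecker and Ternovska suggest that the explicit order is redundant, since the rules already induce one. They describe dependencies by *reduction relations*. Denecker and Vennekens [2014] and Denecker, Bogaerts and Vennekens [2017] define iterated induction through a two-valued variant of this notion. We follow this implicit view.

Denecker and Ternovska also observe that a least reduction need not exist. The body $\exists n\forall m\,(m>n\supset Q(m))$ is determined by any final segment of the atoms $Q(m)$, but not by the empty set. In general, the sets of atoms that determine a body form a filter, as in Leitgeb's [2005] theory of dependence for truth. Our construction is built on such filters, and Theorem 6.5 shows that they cannot be avoided.

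### 2.3 Known Converses

On finite structures, the well-founded semantics has the power of least fixpoint logic [Van Gelder 1993], which collapses to one positive induction [Immerman 1986]. Total programs suffice there [Flum et al. 1997].

The closest earlier result is due to Blair, Marek and Schlipf [1995]. Over Herbrand universes, normal logic programs with a total well-founded model and locally stratified programs both define exactly the hyperarithmetical sets. This rests on the existential form of the rule bodies. With first-order bodies, a single positive definition already defines a complete $\Pi^1_1$ set, and one more rule defines its complement. Hence Schlipf's [1995] $\Pi^1_1$ bound for normal programs, which has been invoked for ID-logic [Hou et al. 2010], does not carry over.

### 2.4 A Preview of the Construction

It is natural to use the stages of the well-founded construction as levels, and to define their order by stage comparison [Moschovakis 1974]. The obstacle is disjunction. The formula $\exists n\,Q(n)$ is settled as soon as one $Q(n)$ is true, but it depends on all of them.

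We therefore attach stages to *finite sets* of statements, giving each set the stage of its earliest member. Some $Q(n)$ has been derived if and only if all sufficiently large finite sets of these atoms contain a derived one. This is a filter condition. A body built from it is independent of the sets that are still unsettled, without having to say which sets these are. To handle unfounded sets as well, we synchronise the members of a finite set in the manner of the breakpoint construction of Miyano and Hayashi [1984].

## 3. Preliminaries

### 3.1 Preliminaries from ID-Logic

A *definition* $\Delta$ is a finite set of rules $P(\bar t)\leftarrow\varphi$, implicitly universally quantified, with first-order bodies. Predicates occurring in heads are *defined*, and all other symbols are *open*. The rules for $P$ can be merged into one rule $P(\bar x)\leftarrow\varphi_P(\bar x)$. A definition is *positive* if no defined predicate occurs negatively in a body.

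Fix a structure $\mathcal O$ with domain $A$ for the open symbols. Let $\mathit{At}$ be the set of atoms $P[\bar a]$ with $P$ defined and $\bar a$ from $A$. For $I,J\subseteq \mathit{At}$, a formula *holds under* $(I,J)$ if it is true when positive occurrences of defined predicates are read in $I$ and negative ones in $J$. Put

$$\mathsf T(I,J)=\{P[\bar a]: \varphi_P(\bar a)\text{ holds under }(I,J)\},$$

$$\Gamma(I)=\mathsf T(I,I),\qquad ST(J)=\mathrm{lfp}\,\mathsf T(\cdot,J).$$

The operator $ST$ is anti-monotone. Define

$$I^\xi=ST\Big(\bigcap_{\eta<\xi}J^\eta\Big),\qquad J^\xi=ST\Big(\bigcup_{\eta<\xi}I^\eta\Big).$$

The $I^\xi$ increase to the *lower bound* $\Delta^\downarrow=\mathrm{lfp}(ST^2)$. The $J^\xi$ decrease to the *upper bound* $\Delta^\uparrow=\mathrm{gfp}(ST^2)=ST(\Delta^\downarrow)$. The definition is *total* in $\mathcal O$ if the bounds coincide, that is, if $ST^2$ has only one fixpoint. This fixpoint is then its *model*, and $\Delta$ *defines* the value of each of its predicates in the model. We call a relation *semi-definable* if it is the value of a predicate in the lower bound of some definition, total or not.

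A relation $\prec$ on $\mathit{At}$ is a *reduction* if membership of $a$ in $\mathsf T(I,J)$ depends only on the restrictions of $I$ and $J$ to $\{b:b\prec a\}$. We leave out the open atoms, since $\mathcal O$ fixes them.

Suppose that $\Delta=\Delta_1\cup\dots\cup\Delta_n$, where the parts define disjoint sets of predicates. This is a *reduction partition* if there is a reflexive, transitive reduction with well-founded strict part under which mutually dependent atoms are defined in the same part. We need the following case of the totality and modularity theorems of Denecker and Ternovska [2005].

**Theorem 3.1 (modularity).** *If $\Delta$ has a reduction partition in $\mathcal O$ into positive definitions $\Delta_1,\dots,\Delta_n$, then $\Delta$ is total in $\mathcal O$. Its model is the only expansion of $\mathcal O$ that satisfies $\Delta_1\land\dots\land\Delta_n$.*

### 3.2 Iterated Definitions

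Let $\ell$ map $\mathit{At}$ to the ordinals.

**Definition 3.2 (iterated definition).** The map $\ell$ is a *level mapping* if membership of $a$ in $\mathsf T(I,J)$ depends only on the part of $I$ on levels $\le\ell(a)$ and the part of $J$ on levels $<\ell(a)$. The definition $\Delta$ is *iterated* in $\mathcal O$ if it has a level mapping.

The map $\ell$ is a *weak level mapping* if $a\in\Gamma(I)$ implies $a\in\Gamma(I')$ whenever $I$ and $I'$ agree below $\ell(a)$ and $I\subseteq I'$ on level $\ell(a)$.

Weak level mappings are our rendering, by ordinals, of the monotone dependency relations of Denecker and Vennekens [2014]. Every level mapping is a weak one. Under either condition, the body of an atom is independent of all higher levels.

The set *constructed along* a weak level mapping is $M=\bigcup_\alpha M_\alpha$, where $M_\alpha$ is the least fixpoint of the monotone operator

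$$X\ \mapsto\ \{a\in\Gamma(M_{<\alpha}\cup X):\ell(a)=\alpha\}$$

on sets of atoms of level $\alpha$. Clearly $\Gamma(M)=M$.

**Example 3.3.** In the natural numbers, let $C$ be an open predicate with a cofinite value, and consider

$$\{\ P\leftarrow\exists n\forall m\,(m>n\supset Q(m)),\qquad Q(m)\leftarrow C(m)\lor\neg P\ \}.$$

Give level 0 to the $Q[m]$ with $m\in C$, level 1 to $P$, and level 2 to the remaining atoms. This is a level mapping, although the rule for $P$ does not say which atoms it ignores.

The next proposition is the known half of the thesis, in our notation.

**Proposition 3.4 (soundness).** *If $\ell$ is a level mapping, then $I^\xi$ and $J^\xi$ agree on all levels $\le\xi$. Hence $\Delta$ is total. Its model is the set $M$ constructed along $\ell$.*

*Proof.* If $J$ and $J'$ agree below $\xi$, then $ST(J)$ and $ST(J')$ agree on levels $\le\xi$, by induction on the stages of the two least fixpoints. The first claim follows by induction on $\xi$.

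Since $\mathsf T(M,M)=M$, we have $ST(M)\subseteq M$. If these two sets agree below $\alpha$, then the part of $ST(M)$ on level $\alpha$ is a fixpoint of the operator defining $M_\alpha$, and so contains $M_\alpha$. Thus $ST(M)=M$, and $M$ is the model. ∎

### 3.3 Coded Structures

**Definition 3.5 (coded structure).** A structure is *coded* if it has two distinct constants, an injective binary function $\langle\cdot,\cdot\rangle$, and a binary relation $\in$ such that the sets $\{v:v\in s\}$, for $s$ in $A$, are exactly the finite subsets of $A$.

These may be symbols or fixed first-order formulas over the open symbols. A finite set may have several codes. The structure $\mathbb N=(\mathbb N,+,\times)$ is coded. So is every acceptable structure in the sense of Moschovakis [1974], once the parameters of its coding scheme are named. Every infinite structure has a coded expansion.

## 4. Arenas

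We represent the lower bound by a greatest fixpoint nested in a least one. Game and nested-fixpoint readings of the well-founded semantics are known [Flum et al. 1997; Hou et al. 2010]. We prove the exact form that we need. Throughout, $\mathcal O$ is coded.

**Definition 4.1 (arena).** An *arena* consists of an edge relation on $A$ and a partition of $A$ into *universal*, *existential* and *delay* nodes. Every node has a successor, and a delay node $v$ has exactly one, written $v^+$. The arena is *definable* if it is given by first-order formulas over the open symbols.

Let $\theta(v,Y,G)$ be the formula, positive in $Y$ and $G$, stating that one of the following holds:

- $v$ is universal and all its successors are in $Y$;
- $v$ is existential and some successor is in $Y$;
- $v$ is a delay node and $v^+\in G$.

Put $\Theta_G(Y)=\{v:\theta(v,Y,G)\}$ and $\Phi(G)=\mathrm{gfp}\,\Theta_G$. The operator $\Phi$ is monotone, and $\Phi(A)=A$. Its stages are $W^\alpha=\Phi(W^{<\alpha})$, where $W^{<\alpha}=\bigcup_{\beta<\alpha}W^\beta$. Its least fixpoint is the *winning set* $W$.

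Let $|v|$ be the least $\alpha$ with $v\in W^\alpha$, or $\infty$ if there is none. With the convention $\infty+1=\infty$, every delay node satisfies

$$|v|=|v^+|+1. \tag{1}$$

A delay node that is its own successor is *dead*. No dead node is in $W$.

Given $\Delta$, write $\varphi_P$ in negation normal form, and let $\bar\varphi_P$ be the negation normal form of $\neg\varphi_P$. Let $\mathcal S$ be a finite set of formulas in negation normal form that is closed under subformulas and contains all $\varphi_P$, $\bar\varphi_P$ and $P(\bar x)$. Using pairs and constants, code each instance $\psi(\bar a)$ of a formula in $\mathcal S$ by a node $\ulcorner\psi(\bar a)\urcorner$. The *arena of $\Delta$ and $\mathcal S$* is as follows.

- Conjunctions and universal formulas are universal nodes. Disjunctions and existential formulas are existential nodes. Their successors are the corresponding instances of their immediate subformulas.
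- A positive literal denoting the defined atom $P[\bar b]$ is a delay node with successor $\ulcorner\varphi_P(\bar b)\urcorner$.
- A negative literal on $P[\bar b]$ is a universal node with the single successor $\ulcorner\bar\varphi_P(\bar b)\urcorner$.
- A true open literal is a universal node whose only successor is itself.
- False open literals and all remaining elements are dead.

This arena is definable, by formulas that do not depend on $\mathcal O$. Let $\mathit{Val}(I,J)$ be the set of nodes whose formulas hold under $(I,J)$.

**Lemma 4.2.** *In the arena of $\Delta$ and $\mathcal S$, we have $W=\mathit{Val}(\Delta^\downarrow,\Delta^\uparrow)$.*

*Proof.* Let $G$ contain no dead node, and put $I=I(G)=\{P[\bar a]:\ulcorner\varphi_P(\bar a)\urcorner\in G\}$. We claim that

$$\Phi(G)=\mathit{Val}(I,ST(I)). \tag{2}$$

Note that $\bar\varphi_P(\bar a)$ holds under $(I,J)$ iff $P[\bar a]\notin\mathsf T(J,I)$.

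For $J=ST(I)$ we have $J=\mathsf T(J,I)$. Inspection of each kind of node then gives $\mathit{Val}(I,J)\subseteq\Theta_G(\mathit{Val}(I,J))$. This proves $\supseteq$ in (2).

Conversely, let $Y=\Phi(G)$ and $J=\{P[\bar a]:\ulcorner\bar\varphi_P(\bar a)\urcorner\notin Y\}$. Induction on formulas gives $Y\subseteq \mathit{Val}(I,J)$. Applied to the formulas $\bar\varphi_P$, this yields $\mathsf T(J,I)\subseteq J$. Hence $ST(I)\subseteq J$, and so $Y\subseteq \mathit{Val}(I,ST(I))$.

By (2), $I(\Phi(G))=\mathsf T(I(G),ST(I(G)))$. The map $G\mapsto I(G)$ preserves unions. So $I_0=I(W)$ is the least fixpoint of the monotone operator $I\mapsto\mathsf T(I,ST(I))$.

The set $\Delta^\downarrow$ is a fixpoint of this operator, so $I_0\subseteq\Delta^\downarrow$. On the other hand, $I_0$ is a fixpoint of $\mathsf T(\cdot,ST(I_0))$. So $ST^2(I_0)\subseteq I_0$, and hence $\Delta^\downarrow\subseteq I_0$. Now apply (2) to $G=W$. ∎

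**Proposition 4.3.** *A relation is semi-definable iff it has the form $\{\bar a:f(\bar a)\in W\}$ for a definable arena and a first-order definable map $f$.*

*Proof.* Lemma 4.2 gives one direction. For the other, consider

$$\{\ \mathit{Won}(v)\leftarrow\neg \mathit{Lost}(v),\quad \mathit{Lost}(v)\leftarrow\neg\theta(v,\neg \mathit{Lost},\mathit{Won}),\quad R(\bar x)\leftarrow \mathit{Won}(f(\bar x))\ \}.$$

If $\mathit{Won}$ has the value $G$ in $J$, then $\mathit{Lost}$ has the value $A\setminus\Phi(G)$ in $ST(J)$, and $\mathit{Won}$ has the value $\Phi(G)$ in $ST^2(J)$. So in the lower bound, $\mathit{Won}$ is $W$ and $R$ is its preimage. ∎

## 5. The Normal Form

**Theorem 5.1 (normal form).** *From a definition $\Delta$ one can compute positive definitions $\Delta_1$ and $\Delta_2$ whose union $\Delta^*$ defines the predicates of $\Delta$ and two new binary predicates. In every coded structure $\mathcal O$, the following are equivalent:*

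*(a) $\Delta$ is total;*

*(b) $\Delta^*$ is iterated;*

*(c) $\{\Delta_1,\Delta_2\}$ is a reduction partition of $\Delta^*$;*

*(d) $\Delta^*$ is total.*

*When they hold, the model of $\Delta^*$ expands the model of $\Delta$, and it is the only model of $\Delta_1\land\Delta_2$ that expands $\mathcal O$.*

The proof uses two lemmas on finite sets of nodes and one proposition on stage comparison. For these, fix any definable arena.

### 5.1 Clauses and Their Filters

When an element $s$ is regarded as a finite set of nodes, we call it a *clause*. A clause is *pure* if all its members are delay nodes, and *impure* otherwise. For $Y\subseteq A$, let $\widehat Y$ be the set of clauses that have a member in $Y$.

Let $\mathit{Step}(s,u,t)$ be the first-order formula stating that the clause $t$ contains

- every delay node of $s$,
- at least one successor of each universal node of $s$, and
- every member of $u$ that is a successor of an existential node of $s$.

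Let $\mathcal F_s$ consist of the sets $X\subseteq A$ satisfying

$$\exists u\,\forall t\,(\mathit{Step}(s,u,t)\supset X(t)).$$

This family is a filter. Indeed, if $u$ is a witness for $X$ and $u'$ is one for $X'$, then any code of their union is a witness for $X\cap X'$.

**Lemma 5.2.** *$\widehat Y\in\mathcal F_s$ iff $s$ contains a delay node that lies in $Y$, or a universal node with all successors in $Y$, or an existential node with a successor in $Y$.*

*Proof.* In the first two cases, any $u$ is a witness. In the third, take a $u$ containing that successor.

Suppose that none of the cases holds, and let $u$ be given. Form $t$ from the delay nodes of $s$, one successor outside $Y$ for each universal node of $s$, and the members of $u$ that are successors of existential nodes of $s$. This set is finite, satisfies $\mathit{Step}(s,u,t)$, and misses $Y$. ∎

For a set $Z$ of pure clauses, let $\Psi(Z)$ be the greatest fixpoint of

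$$X\ \mapsto\ Z\cup\{s: s\text{ is impure and }X\in\mathcal F_s\}.$$

If $Z$ contains all pure clauses, then $\Psi(Z)=A$. For $G\subseteq A$, let $Z_G$ be the set of pure clauses that have a member $v$ with $v^+\in G$.

**Lemma 5.3.** $\Psi(Z_G)=\widehat{\Phi(G)}$.

*Proof.* Let $Y=\Phi(G)$, so that $Y=\Theta_G(Y)$. A pure clause in $\widehat Y$ lies in $Z_G$. An impure clause $s$ in $\widehat Y$ satisfies $\widehat Y\in\mathcal F_s$, by Lemma 5.2. Hence $\widehat Y\subseteq\Psi(Z_G)$.

For the converse, put $Y_0=\Theta_G(A)$ and $Y_{\alpha+1}=\Theta_G(Y_\alpha)$, and take intersections at limits. This sequence decreases to $\Phi(G)$. All its terms contain the same delay nodes, namely those whose successor is in $G$. We show by induction that $X=\Psi(Z_G)$ is contained in every $\widehat{Y_\alpha}$.

A pure clause in $X$ lies in $Z_G$, so it meets every $Y_\alpha$. Let $s\in X$ be impure.

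- The clause $s$ meets $Y_0$, which contains all universal and existential nodes.
- If $X\subseteq\widehat{Y_\alpha}$, then $\widehat{Y_\alpha}\in\mathcal F_s$. By Lemma 5.2, $s$ meets $Y_{\alpha+1}$.
- At a limit, a finite set that meets every term of a decreasing sequence meets the intersection. ∎

### 5.2 The Two Modules

Fix a definable node $h$, which will serve as a signal to stop. Let $\mathit{Next}(s,t)$ state that $s$ is pure and that the members of $t$ are exactly $h$ and the nodes $v^+$ for $v\in s$. Define

$$\Delta_{\mathit{Bef}}=\left\{\begin{array}{l}\mathit{Bef}(s,v)\leftarrow\exists t\,(\mathit{Next}(s,t)\land\neg \mathit{Aft}(t,v)),\\[2pt] \mathit{Bef}(s,v)\leftarrow s\text{ is impure}\land\forall u\,\exists t\,(\mathit{Step}(s,u,t)\land \mathit{Bef}(t,v))\end{array}\right\},$$

$$\Delta_{\mathit{Aft}}=\{\ \mathit{Aft}(s,v)\leftarrow\neg\theta(v,\ \neg \mathit{Aft}(s,\cdot),\ \mathit{Bef}(s,\cdot))\ \}.$$

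Each is a positive definition, and each uses the predicate of the other only negatively. Put $\lambda=|h|$, and define the *rank* of a clause by

$$r(s)=\min\big(\{|v|:v\in s\}\cup\{\lambda+1\}\big).$$

Let $M$ be the set of atoms given by

$$\mathit{Bef}[s,v]\in M\iff |v|<r(s),\qquad \mathit{Aft}[s,v]\in M\iff r(s)<|v|.$$

**Proposition 5.4.** *Consider the definition $\Delta_{\mathit{Bef}}\cup\Delta_{\mathit{Aft}}$.*

*(a) If $h\in W$, then $\ell(\mathit{Bef}[s,v])=2\cdot r(s)$ and $\ell(\mathit{Aft}[s,v])=2\cdot r(s)+1$ define a level mapping, and $M$ is the model.*

*(b) If $h\notin W$, then the definition is not total.*

*Proof.* We begin with four facts. If $\mathit{Next}(s,t)$ holds, then by (1),

$$r(t)=\min\big(\{|w^+|:w\in s\}\cup\{\lambda\}\big)\quad\text{and}\quad r(s)=r(t)+1. \tag{3}$$

For every ordinal $\alpha\le\lambda$,

$$\widehat{W^\alpha}=\{s:r(s)\le\alpha\}. \tag{4}$$

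The quantified part of the second rule for $\mathit{Bef}$ says that $\{t:\neg \mathit{Bef}(t,v)\}\notin\mathcal F_s$. Passing to complements turns least fixpoints into greatest ones. So, for every $J$,

$$\{s:\mathit{Bef}[s,v]\notin ST(J)\}=\Psi(Z), \tag{5}$$

where $Z$ is the set of pure $s$ such that $\mathit{Aft}[t,v]\in J$ for all $t$ with $\mathit{Next}(s,t)$. Likewise,

$$\{v:\mathit{Aft}[s,v]\notin ST(J)\}=\Phi(\{w:\mathit{Bef}[s,w]\in J\}). \tag{6}$$

Next, take $J=M$ and compare $ST(M)$ with $M$ in three cases.

(i) Let $r(s)$ be an ordinal. The right side of (6) is $\Phi(W^{<r(s)})=W^{r(s)}$. So $ST(M)$ and $M$ agree on $\mathit{Aft}[s,\cdot]$.

(ii) Let $|v|$ be an ordinal $\alpha\le\lambda$. By (3), the set $Z$ in (5) is $Z_G$ for $G=W^{<\alpha}$. By Lemma 5.3 and (4), $\Psi(Z)=\{s:r(s)\le\alpha\}$. So $ST(M)$ and $M$ agree on $\mathit{Bef}[\cdot,v]$.

(iii) Let $|v|>\lambda$. By (3), $Z$ contains all pure clauses, so $ST(M)$ contains no atom $\mathit{Bef}[s,v]$. Neither does $M$, since $r(s)\le\lambda+1\le|v|$.

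**(a)** Here $\lambda$ is an ordinal, so the three cases cover all atoms, and $ST(M)=M$. By Proposition 3.4, it remains to check that $\ell$ is a level mapping.

The body of $\mathit{Aft}[s,v]$ reads the atoms $\mathit{Aft}[s,\cdot]$ positively, and they are on its own level. It reads the atoms $\mathit{Bef}[s,\cdot]$ negatively, and they are on a lower level.

If $s$ is pure, the body of $\mathit{Bef}[s,v]$ reads only atoms $\mathit{Aft}[t,v]$ with $\mathit{Next}(s,t)$. By (3), their level is $2\cdot r(t)+1<2\cdot r(s)$.

Let $s$ be impure, and put $X_s=\{t:r(t)\le r(s)\}$. We claim that $X_s\in\mathcal F_s$. If $r(s)=\lambda+1$, then $X_s=A$. Otherwise $r(s)=\alpha\le\lambda$, and $s$ meets the set $W^\alpha=\Theta_{W^{<\alpha}}(W^\alpha)$. Lemma 5.2 and (4) then give $X_s=\widehat{W^\alpha}\in\mathcal F_s$.

Since $\mathcal F_s$ is a filter, *every* set $X$ satisfies

$$X\in\mathcal F_s\iff X\cap X_s\in\mathcal F_s.$$

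So, under all pairs $(I,J)$, the body of $\mathit{Bef}[s,v]$ depends only on the values in $I$ of the atoms $\mathit{Bef}[t,v]$ with $r(t)\le r(s)$. This completes the proof of (a).

**(b)** Here $\lambda=\infty$. Let $M'$ be $M$ together with all atoms $\mathit{Bef}[s,v]$ and $\mathit{Aft}[s,v]$ such that $r(s)=|v|=\infty$. Taking $s$ empty and $v=h$ shows that $M'\ne M$.

Cases (i) and (ii) read only atoms on which $M$ and $M'$ agree, so they apply to both sets. Two cases remain.

- Let $r(s)=\infty$. The right side of (6) is $\Phi(W)=W$ for $J=M$, and $\Phi(A)=A$ for $J=M'$.
- Let $|v|=\infty$. The right side of (5) is $\Psi(Z_W)=\widehat W=\{s:r(s)<\infty\}$ for $J=M$, and $A$ for $J=M'$.

Hence $ST(M)=M'$ and $ST(M')=M$. So $ST^2$ has two distinct fixpoints. ∎

### 5.3 Proof of the Normal Form Theorem

*Proof of Theorem 5.1.* Let $\eta$ be the conjunction of the sentences $\forall\bar x\,(P(\bar x)\lor\neg P(\bar x))$ over the defined predicates $P$ of $\Delta$. Take the arena of $\Delta$ and a set $\mathcal S$ containing $\eta$, and put $h=\ulcorner\eta\urcorner$. By Lemma 4.2, $h\in W$ iff $\Delta^\uparrow\subseteq\Delta^\downarrow$, that is, iff $\Delta$ is total.

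Let $\Delta_2=\Delta_{\mathit{Aft}}$. Let $\Delta_1$ consist of $\Delta_{\mathit{Bef}}$ and, for each defined predicate $P$ of $\Delta$, the rule

$$P(\bar x)\leftarrow\exists s\ \mathit{Bef}(s,\ulcorner P(\bar x)\urcorner). \tag{7}$$

Both definitions are positive. The predicates $P$ occur in no body of $\Delta^*$, so the rules (7) do not affect the values of $\mathit{Bef}$ and $\mathit{Aft}$.

Assume (a). Extend the level mapping of Proposition 5.4 by giving every $P[\bar a]$ the level $2\cdot(\lambda+1)$. This proves (b). The relation $\ell(b)\le\ell(a)$ is a reflexive, transitive reduction with well-founded strict part. The atoms of $\Delta_1$ have even levels and those of $\Delta_2$ have odd levels. This proves (c).

Condition (d) follows from (b) by Proposition 3.4, and from (c) by Theorem 3.1. It implies (a) by Proposition 5.4(b).

Now assume that the conditions hold. The greatest rank is $\lambda+1$, and an empty clause attains it. So $P[\bar a]$ is true in the model of $\Delta^*$ iff $\ulcorner P(\bar a)\urcorner\in W^\lambda$.

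The set $W^\lambda$ contains $h$ and is a fixpoint of $\Theta_{W^{<\lambda}}$. It therefore contains one of $\ulcorner P(\bar a)\urcorner$ and $\ulcorner\neg P(\bar a)\urcorner$. By Lemma 4.2, it can contain only the one that is true in the model of $\Delta$. So the two models agree on $P$. The statement about $\Delta_1\land\Delta_2$ follows from Theorem 3.1. ∎

The same construction characterises the definable relations.

**Corollary 5.5.** *For a relation $R$ on a coded structure, the following are equivalent:*

*(a) $R$ is defined by a total definition;*

*(b) $R$ is defined by an iterated definition;*

*(c) $R$ and its complement are both semi-definable.*

*Proof.* Proposition 3.4 gives (b)⇒(a). For (a)⇒(c), add a rule $P'(\bar x)\leftarrow\neg P(\bar x)$.

Assume (c). By taking a union of two definitions with disjoint defined predicates, we obtain one definition whose lower bound gives $R$ to $P$ and its complement to $P'$. Repeat the proof above with $\eta=\forall\bar x\,(P(\bar x)\lor P'(\bar x))$, keeping rule (7) for $P$ only. By Lemma 4.2, $h\in W$, and $W^\lambda$ contains $\ulcorner P(\bar a)\urcorner$ exactly when $\bar a\in R$. ∎

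**Remark 5.6.** Total definitions also have iterated equivalents in $(\mathbb N,0,s)$, where the coding must first be defined. Let $\Delta_0$ be the usual positive definition of the graphs $C_1,C_2$ of addition and multiplication. These graphs are the only solution of a first-order sentence $\gamma$. Add $\Delta_0$ to $\Delta^*$, and replace each body $\varphi$ of $\Delta^*$ by

$$\bigvee_i\exists\bar x\,(C_i(\bar x)\land\neg C_i(\bar x))\ \lor\ \Big(\bigwedge_i\forall\bar x\,(C_i(\bar x)\lor\neg C_i(\bar x))\land\gamma\land\varphi\Big).$$

Under $(I,J)$, the first disjunct fails iff $C_i^I\subseteq C_i^J$ for both $i$. The universal conjuncts hold iff $C_i^J\subseteq C_i^I$ for both $i$. So the new body is determined by the $C_i$ alone, unless $I$ and $J$ both give them their intended values. In that case it is equivalent to $\varphi$. Placing the $C_i$ on a new lowest level gives a level mapping.

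## 6. Definitions over the Natural Numbers

In this section the structure is $\mathbb N$, with a recursive coding. Tuples and atoms are identified with their codes.

### 6.1 Total and Iterated Definitions

The *closure* of an operator $\Omega$ on subsets of $\mathbb N$ is the limit of the inflationary iteration $X\mapsto X\cup\Omega(X)$ from $\emptyset$. A set is *$\Sigma^1_1$-inductive* if it is many-one reducible to the closure of a $\Sigma^1_1$ operator.

Let $\sigma$ be the least $\Sigma^1_1$-reflecting ordinal. It is admissible and a limit of admissibles. We use the following classical facts. Part (a) is due to Grilliot; see Harrington and Kechris [1976]. For (b), see Richter and Aczel [1974].

**Theorem 6.1.** *(a) Every $\Sigma^1_1$-inductive set is many-one reducible to the least fixpoint of a monotone $\Sigma^1_1$ operator.*

*(b) The $\Sigma^1_1$-inductive sets are the subsets of $\mathbb N$ that are $\Sigma_1$-definable over $L_\sigma$. This class has a universal set, so it is not closed under complement.*

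The next lemma is essentially Solovay's characterisation of $\Sigma^0_2$ games; see Kechris [1978] and Bradfield [2003].

**Lemma 6.2.** *A set is semi-definable in $\mathbb N$ iff it is $\Sigma^1_1$-inductive.*

*Proof.* We use Proposition 4.3. In a definable arena, $v\in\Phi(G)$ iff $\exists Y\,(v\in Y\subseteq\Theta_G(Y))$. So $\Phi$ is a monotone $\Sigma^1_1$ operator. By Lemma 4.2, every semi-definable set is many-one reducible to the least fixpoint of such a $\Phi$.

Conversely, let $\Omega$ be monotone and $\Sigma^1_1$. Then $x\in\Omega(X)$ iff $x\in\Omega(X')$ for some $X'\subseteq X$. Kleene's normal form gives uniformly recursive trees $\mathcal T_x$ whose infinite branches code the sets $X'$ with $x\in\Omega(X')$, together with witnesses. Each $p\in\mathcal T_x$ puts finitely many numbers into $X'$.

Make $(x,p)$ a universal node. For each $y$ that $p$ puts into $X'$, give it as a successor a delay node leading to the root $(y,\emptyset)$. Give it also one existential successor, whose successors are a dead node and the nodes $(x,p')$ for the children $p'$ of $p$.

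If $G$ has no dead nodes, then $(x,\emptyset)\in\Phi(G)$ iff $x\in\Omega(\{y:(y,\emptyset)\in G\})$. Hence $(x,\emptyset)\in W$ iff $x\in\mathrm{lfp}\,\Omega$. Now apply Theorem 6.1(a). ∎

**Theorem 6.3 (strength of iterated induction).** *For $R\subseteq\mathbb N$, the following are equivalent:*

*(a) $R$ is defined by a total definition;*

*(b) $R$ is defined by an iterated definition;*

*(c) $R$ is the value of a predicate in the set constructed along a weak level mapping of some definition;*

*(d) $R\in L_\sigma$.*

No bound is assumed on the complexity of the level mappings in (b) and (c).

*Proof.* By $\Delta_1$-separation, $R\in L_\sigma$ iff $R$ and its complement are both $\Sigma_1$ over $L_\sigma$. So Corollary 5.5, Theorem 6.1 and Lemma 6.2 show that (a), (b) and (d) are equivalent. Proposition 3.4 gives (b)⇒(c).

For (c)⇒(d), let $M$ be constructed along a weak level mapping. It suffices to give a $\Sigma^1_1$ operator whose closure contains exactly those literals that are true in $M$, along with some auxiliary tokens.

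Choose uniformly recursive trees $\mathcal T_a$ whose infinite branches code, with witnesses, the pairs $I\subseteq I'$ such that $a\in\Gamma(I)\setminus\Gamma(I')$. The operator acts on sets $K$ of literals and tokens $(a,p)$, where $p\in\mathcal T_a$.

Write $K^+$ and $K^-$ for the sets of atoms that $K$ asserts and denies. A *completion* of $K$ is a set of atoms that includes $K^+$ and misses $K^-$. Call $a$ *ready* if $(a,\emptyset)\in K$. The operator adds:

1. the token $(a,p)$, if $p$ gives some atom a value in $I$ or $I'$ that contradicts a literal of $K$, or if $(a,p')\in K$ for all children $p'$ of $p$;
2. the literal $a$, if $a$ is ready and $a\in\Gamma(K^+)$;
3. the literal $\neg a$, if $a$ belongs to a set $U$ of ready atoms that misses both $K^+$ and $\Gamma(\mathit{At}\setminus(K^-\cup U))$.

This operator is $\Sigma^1_1$. By induction on its stages, if $(a,p)\in K$, then no branch through $p$ codes two completions of $K$. So the body of a ready atom is monotone on the completions of $K$. At the closure, the converse also holds: from a root without a token, rule 1 lets us follow nodes without tokens along a branch that codes two completions.

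*Every added literal is true in $M$.* Assume inductively that $M$ is a completion of $K$. In rule 2, $K^+\subseteq M$ are both completions, so $a\in\Gamma(M)=M$.

In rule 3, suppose that $U$ meets $M$. Choose $b\in U\cap M$ of least level $\alpha$ and, among these, of earliest stage in the induction defining $M_\alpha$. The set $M\setminus U$ agrees with $M$ below $\alpha$. It also contains every atom that entered $M_\alpha$ before $b$. So $b\in\Gamma(M\setminus U)$. Now $M\setminus U\subseteq\mathit{At}\setminus(K^-\cup U)$, and both sets are completions. Since $b$ is ready, $b\in\Gamma(\mathit{At}\setminus(K^-\cup U))$, a contradiction.

*The closure $K$ decides every atom.* Otherwise, let $U$ be the set of undecided atoms of least level $\alpha$. All completions of $K$ agree below $\alpha$, so the atoms of $U$ are ready. By rule 2, $U$ misses $\Gamma(K^+)$. The sets $K^+$ and $\mathit{At}\setminus(K^-\cup U)$ agree on all levels $\le\alpha$. So rule 3 applies to $U$, a contradiction. ∎

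### 6.2 Inflationary Definitions

Denecker and Ternovska present inflationary and iterated induction as different principles. In terms of definability over $\mathbb N$, one contains the other.

**Corollary 6.4.** *In $\mathbb N$, the inflationary fixpoint of any first-order formula is defined by an iterated definition.*

*Proof.* Extend the operator so that, once the current set is closed, it adds a tagged copy of each non-member. The new operator is still arithmetical. So the fixpoint and its complement are both $\Sigma^1_1$-inductive, and Lemma 6.2 and Corollary 5.5 apply. ∎

### 6.3 Definitions with a Least Reduction

Let $\lhd$ be a recursive well-order, and let $\varphi(n,x,P,H)$ be first-order and positive in $P$. The corresponding *classical IID* is the relation $H$ whose section $H_n$ is the least fixpoint of $P\mapsto\{x:\varphi(n,x,P,H_{\lhd n})\}$. Here $H_{\lhd n}$ is the restriction of $H$ to the indices before $n$. Call a set *IID-definable* if it is first-order definable in $(\mathbb N,H)$ for some such $H$.

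**Theorem 6.5 (least reductions).** *A set is defined in $\mathbb N$ by an iterated definition that has a least reduction iff it is IID-definable. Some set defined by an iterated definition is not IID-definable.*

*Proof.* Let $\Delta$ have a level mapping $\ell$ and a least reduction $\prec$. Then $b\prec a$ iff changing $(I,J)$ at $b$ alone can change whether $a\in\mathsf T(I,J)$. Indeed, if it can, every reduction contains $(b,a)$. If it cannot, the full relation without $(b,a)$ is a reduction. So $\prec$ is $\Sigma^1_1$, and so is its reflexive transitive closure $\prec^*$.

Let $\Lambda(X)$ be the set of atoms $a$ such that, for every $b\prec^*a$ and every $I$, membership of $b$ in $\mathsf T(I,J)$ depends only on $J\cap X$. This is a monotone $\Pi^1_1$ operator. Since $\prec$ is least, $b\prec^*a$ implies $\ell(b)\le\ell(a)$. By induction, every atom $a$ therefore enters the iteration of $\Lambda$ by stage $\ell(a)$.

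By Spector [1961], every element of the least fixpoint of a monotone $\Pi^1_1$ operator enters at a recursive stage. Apply this after adding one new element that enters when all atoms are present. It follows that all atoms enter before some recursive ordinal $\nu$.

Let $\ell'(a)$ be the stage at which $a$ enters. If $b\prec a$, then $\ell'(b)\le\ell'(a)$. Also, the body of $a$ depends on $J$ only through atoms of smaller $\ell'$. So $\ell'$ is a level mapping, and $I^\nu$ is the model by Proposition 3.4. Each pair $(I^\xi,J^\xi)$ is obtained from the earlier pairs by one simultaneous positive induction. So these pairs, for $\xi\le\nu$, form a classical IID.

Conversely, given a classical IID, put $\varphi$ in negation normal form. Introduce a predicate for each subformula, with $n$ as an additional argument, and define it from its immediate subformulas. Translate the literals as follows:

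- $P(t)$ becomes $H(n,t)$;
- $H(m,t)$ becomes $m\lhd n\land H(m,t)$;
- $\neg H(m,t)$ becomes the negation of that formula.

Define $H(n,x)$ by the predicate for $\varphi$. Decompose the formula that defines the desired set from $H$ in the same way, leaving its literals unchanged.

Give each atom with index $n$ the position of $n$ in $\lhd$ as its level, and put the last group of predicates on top. This is a level mapping, and the construction along it is the given IID. Every instantiated body reduces to a constant, a literal, or a conjunction or disjunction of atoms. In a non-constant body of this kind, each atom can affect the value on its own. So these atoms give a least reduction.

Finally, the set of indices of IID-definable sets is $\Pi^1_1$, so it belongs to $L_\sigma$. As $\sigma$ is an admissible limit of admissibles, positive inductions and their iterations can be carried out in $L_\sigma$ by $\Sigma_1$-recursion. By $\Sigma_1$-replacement, $L_\sigma$ contains an enumeration of all IID-definable sets. Its diagonal set lies in $L_\sigma$ and is not IID-definable. Theorem 6.3 completes the proof. ∎

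Thus a level mapping can be left implicit, but it cannot in general be replaced by a recursive well-order given in advance. The additional strength comes entirely from definitions that have no least reduction.

## 7. The Ultimate Well-Founded Semantics

The ultimate semantics [Denecker et al. 2004] evaluates bodies by supervaluation. It can be described by sequences of partial assignments [Denecker and Vennekens 2007; 2014]. One starts from the empty assignment, takes unions at limits, and uses two kinds of step:

- make an undecided atom true if it lies in $\Gamma(I)$ for every completion $I$;
- make a set $U$ of undecided atoms false if $\Gamma(I)$ misses $U$ for every completion $I$ that misses $U$.

All sequences that cannot be continued have the same limit. If this limit is two-valued, we call the definition *ultimately total*.

**Theorem 7.1.** *In a coded structure, every semi-definable relation is defined by an ultimately total definition.*

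*Proof.* By Proposition 4.3, it suffices to define the winning set of a definable arena. A preimage takes one further non-recursive rule. Let $\mathit{wit}(x,G)$ abbreviate

$$\neg N(x,x)\land\forall z\,\big(N(z,x)\lor\theta(z,\neg N(\cdot,x),G)\big).$$

This says that the complement $Y$ of $N(\cdot,x)$ satisfies $x\in Y\subseteq\Theta_G(Y)$. So, whatever $N$ is, it implies $x\in\Phi(G)$. Consider

$$\left\{\begin{array}{l}N(x,y)\leftarrow\neg\theta(x,\neg N(\cdot,y),S(\cdot,y)),\\ S(x,y)\leftarrow N(y,x)\land \mathit{wit}(x,S(\cdot,y)),\\ \mathit{Won}(x)\leftarrow \mathit{wit}(x,\mathit{Won})\end{array}\right\}.$$

With $W^{<\infty}=W$, the intended values are

$$\mathit{Won}=W,\qquad S(\cdot,y)=W^{<|y|},\qquad N(\cdot,y)=A\setminus\Phi(W^{<|y|}).$$

We give a sequence of steps that assigns only intended values, skipping atoms that are already decided.

First make all $S[x,y]$ and $\mathit{Won}[x]$ with $x\notin W$ false. This is allowed: in a completion that misses these atoms, $S(\cdot,y)$ and $\mathit{Won}$ are subsets of $W$, and $\Phi(W)=W$.

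Then proceed in rounds. Before round $\alpha$, the atoms $\mathit{Won}[x]$, $S[x,\cdot]$ and $S[\cdot,x]$ have been decided for all $x$ with $|x|<\alpha$. Round $\alpha$ has four parts.

1. Make $N[z,y]$ false for all $z\in W^\alpha$ and all $y$ with $|y|\ge\alpha$. In a completion that misses these atoms, $S(\cdot,y)$ includes $W^{<\alpha}$ and the complement of $N(\cdot,y)$ includes $W^\alpha$. So their bodies are false.
2. For $|x|=\alpha$ and $|y|\ge\alpha$, make $S[y,x]$ false. Its body has the false conjunct $N(x,y)$. Now $S(\cdot,x)$ is decided and equals $W^{<\alpha}$.
3. For $|x|=\alpha$, the rule for $N(\cdot,x)$ is now a positive induction with fixed parameters. Its least fixpoint is $A\setminus W^\alpha$. Make these atoms true, in the order of that induction.
4. For $|x|=\alpha$, the formula $\mathit{wit}(x,G)$ now holds for every $G\supseteq W^{<\alpha}$. Make $\mathit{Won}[x]$ true, and also $S[x,y]$ for $|y|>\alpha$. The other atoms $S[x,y]$ were decided in part 2 of this or an earlier round.

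After all rounds, $S$ and $\mathit{Won}$ are decided. Only atoms $N[z,y]$ with $y,z\notin W$ remain, and they become true as in part 3. ∎

**Corollary 7.2.** *In $\mathbb N$, ultimately total definitions define all sets of numbers in $L_\sigma$, and also a set outside $L_\sigma$. No iterated definition defines the latter set, even if weak level mappings are allowed.*

*Proof.* By Lemma 6.2 and Theorem 7.1, they define every $\Sigma^1_1$-inductive set. By Theorem 6.1(b), these include all sets of numbers in $L_\sigma$ and some set outside it. Apply Theorem 6.3. ∎

## 8. Conclusion

On coded structures, the thesis behind ID-logic holds in both directions as a statement about definability. Total definitions and iterated inductive definitions define the same relations, by a uniform translation into two positive modules.

Over the natural numbers, this match depends on two choices made by Denecker and Ternovska. One is to admit reduction relations when no least one exists; without them, iterated induction is too weak. The other is to use the standard well-founded semantics; the ultimate semantics is too strong.

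The coding assumption has not been removed. The proof needs finite sets of unbounded size, and we do not know whether every total definition on an arbitrary infinite structure has an iterated equivalent on the same domain without additional open symbols.
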